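# A Cooling Criterion for Stochastic Rabin Games with Discounted Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite turn-based stochastic game with a Rabin condition and a discounted reward, winning with probability 1 may force the system to give up reward again and again. We ask how fast this loss can vanish. Given a nonincreasing sequence $\varepsilon_t\to0$, the system must win almost surely and be $\varepsilon_t$-optimal after every history of length $t$. We show that every game has a *depth* $d$, which is infinite or an integer no larger than the number of system states. If $\varepsilon_0$ is below the least loss caused by a suboptimal action, then the requirement can be met if and only if $d$ is finite and $\sum_t\varepsilon_t^d=\infty$. In that case it is met by a time-dependent mixture of two deterministic memoryless strategies, which do not depend on the sequence. The depth can be infinite even when every constant positive tolerance is achievable. Deciding whether the depth is at most a given number is NP-complete.

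## 1 Introduction

A stochastic game describes a system that acts against an adversarial environment and is also exposed to chance. A Rabin condition says which long-run behaviors are correct, and a discounted reward measures performance. The two objectives can conflict, since correctness may require infinitely many actions that are suboptimal for the reward.

Wen and Topcu [16] resolve this conflict by randomization. Their memoryless strategies take suboptimal actions with a small constant probability. Such a strategy is $\varepsilon$-optimal from every state and at every time, and they characterize the games in which it can be made almost-sure winning for every $\varepsilon>0$. The tolerance is chosen once, however, and performance never improves afterwards. We ask whether the tolerance can tend to zero *during the run*, and how fast.

Two examples show what is involved. In both, transitions are deterministic, actions called *costly* give reward 0, and all other actions give reward 1.

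*The ladder.* The system owns states $0,\dots,h$, starts at $0$, and must visit $h$ infinitely often. At $i<h$ a costly action leads to $i+1$. At every state another action leads to $0$. A visit to $h$ takes $h$ costly actions in a row, so the relevant series is $\sum_t\varepsilon_t^h$.

*The waiting game.* At the initial state $e$, the environment may stay or move to a system state $s$. At $s$, the system may return to $e$ or take a costly action to an absorbing state. It must visit $s$ only finitely often. Taking the costly action with any constant positive probability wins almost surely. If that probability tends to zero, however slowly, the environment can visit $s$ so seldom that the probabilities sum to less than 1. The system then loses with positive probability.

We prove that in every game the answer takes one of these two forms: either a single series with an integer exponent decides which rates are possible, or no rate is.

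**Related work.** The closest work is [16], where the tolerance is constant. Our Lemma 1(2) is a time-dependent form of Lemma 4 of that paper, and our auxiliary games adapt its game $\hat G$. Flesch et al. [9] study history-dependent tolerances in zero-sum games, without a second objective.

Series criteria are classical for Markov chains with vanishing transition probabilities. They include Hajek's theorem on simulated annealing [12], from which we borrow the word "depth", and the results of Tsitsiklis [15] and of Connors and Kumar [6]. Sufficient conditions for decaying exploration are also used in reinforcement learning [14]. These results involve no adversary. Algorithms for stochastic Rabin games [2, 4] do handle an adversary, but they rely on the fact that a random transition enabled infinitely often is taken infinitely often. The waiting game shows that this fails in our setting.

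Our proof uses Blackwell's rational-function argument [3], the idea of Mertens and Neyman [13] of tracking a value function while its parameter changes, and a recursion in the style of Zielonka [17].

**Contribution.** Our results concern finite turn-based games.

1. We determine exactly which nonincreasing vanishing tolerances, starting below the least loss of a suboptimal action, are compatible with almost-sure winning. One pair of deterministic memoryless strategies serves for all of them (Theorem 1). The criterion also holds for Muller conditions.
2. We show that finite depth is strictly stronger than the condition of [16], although the two agree for Büchi conditions and for Markov decision processes (Proposition 3).
3. We show that bounding the depth is NP-complete. Using a recent algorithm for reachability games [1], we compute the depth and the two strategies in polynomial time for a fixed number of Rabin pairs (Theorem 2).

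## 2 Preliminaries

**Turn-based Rabin game.** A game $G=(S,S_s,S_e,I,A,T,W)$ has a finite state set $S$, split into system states $S_s$ and environment states $S_e$, and a set $I$ of initial states. The owner of $s$ chooses an action $a$ from a finite nonempty set $A(s)$, and the next state is drawn from $T(s,a)$. The winning condition is $W=\{(E_1,F_1),\dots,(E_k,F_k)\}$. A run is *winning* if, for some $i$, the set of states it visits infinitely often avoids $E_i$ and meets $F_i$. A *Büchi* condition is a single pair $(\emptyset,F)$. A *Muller* condition lists the winning sets arbitrarily.

**Strategy.** A strategy maps each history ending at a state of its owner to a distribution on actions. The length of a history is its number of transitions. A system strategy is *almost-sure winning* if the run is winning with probability 1 from every state of $I$, against every environment strategy.

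**Discounted reward.** Transitions carry rewards $\mathcal R(s,a,s')\in[0,R_{\max}]$, where $R_{\max}>0$, and $\gamma\in(0,1)$ is the discount factor. The *value* of a system strategy is its worst-case expected discounted reward. Let $V^*$ be the optimal value, and put
$$Q(s,a)=\sum_{s'}T(s,a)(s')\big(\mathcal R(s,a,s')+\gamma V^*(s')\big).$$
Then $V^*(s)$ equals $\max_aQ(s,a)$ on $S_s$ and $\min_aQ(s,a)$ on $S_e$. Both players have deterministic memoryless optimal strategies [8], and the same holds for reachability payoffs [5]. Wen and Topcu first restrict the game to its almost-sure winning region. To obtain their benchmark, take $G$ to be that restriction.

**Optimal actions.** A system action is *optimal* if $Q(s,a)=V^*(s)$. Let $\Delta$ be the least value of $V^*(s)-Q(s,a)$ over suboptimal system actions, with $\Delta=\infty$ if there are none. Let $n$ be the number of system states that have a suboptimal action. We use the convention $0^0=1$.

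## 3 Problem Formulation

A *schedule* is a nonincreasing sequence $\varepsilon=(\varepsilon_t)_{t\ge0}$ tending to 0. A system strategy *follows* $\varepsilon$ if, after every history of length $t$ ending at a state $s$, its continuation has value at least $V^*(s)-\varepsilon_t$. The schedule is *feasible* if some almost-sure winning strategy follows it.

**Problem 1.** Given a game, characterize the feasible schedules with $\varepsilon_0<\Delta$.

The bound $\varepsilon_0<\Delta$ excludes an initial period in which a suboptimal action can be taken with certainty. Every schedule satisfies it once finitely many terms are dropped.

**Problem 2.** Compute this characterization, and synthesize an almost-sure winning strategy that follows each such feasible schedule.

In Section 4 we replace tolerances by bounds on the probability of suboptimal actions and solve the resulting games. In Section 5 we deduce the solutions to both problems.

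## 4 Almost-Sure Winning with Rationed Actions

**From tolerances to probabilities.** A *ration* is a nonincreasing sequence $p=(p_t)$ in $[0,1)$ tending to 0. A *$p$-strategy* takes suboptimal actions with total probability at most $p_t$ after every history of length $t$.

**Lemma 1.**
1. *If $\varepsilon_0<\Delta$, every strategy that follows $\varepsilon$ is a $p$-strategy for $p_t=\varepsilon_t/\Delta$.*
2. *Every $p$-strategy follows the schedule $\varepsilon_t=p_tR_{\max}/(1-\gamma)^2$.*

*Proof.* (1) After action $a$ at $s$, an optimal environment holds the expected reward to at most $Q(s,a)$. Taking suboptimal actions with probability $q$ therefore loses at least $q\Delta$.

(2) Condition on a history of length $t$. By telescoping, the expected future reward minus $V^*(s_t)$ is
$$\sum_{j\ge t}\gamma^{j-t}\,\mathbb E\big[Q(s_j,a_j)-V^*(s_j)\big].$$
Environment actions contribute nonnegative terms, and optimal system actions contribute zero. Each expectation is thus at least $-p_tR_{\max}/(1-\gamma)$. ∎

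**Arenas.** The recursion needs a slightly more general object. An *arena* $\mathcal A$ is a finite directed multigraph on $V\cup\{\top\}$, where $\top$ is absorbing. Each vertex of $V$ has an outgoing edge and is a system, environment or random vertex. The edges of a random vertex carry positive probabilities. The edges of a system vertex are *free* or *rare*, and at least one is free. We write $N=|V|$, and $\mu$ for the minimum of $1/2$ and all edge probabilities.

An arena has a family of subsets of $V$, called *colors*, one of which is $V$. Each nonempty subset of $V$ is winning or losing, in a way that depends only on the colors it meets. The other colors are the sets $E_i,F_i$ for a Rabin condition, and the singletons for a Muller condition. A run is winning if it reaches $\top$ or the set of vertices it visits infinitely often is winning. Otherwise it is *losing*.

Runs may start at any vertex and at any time. In an arena, a $p$-strategy gives rare edges total probability at most $p_t$ at time $t$. Its continuation after any history is again a $p$-strategy.

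We use two operations on arenas. Both restrict the colors to the remaining vertices and discard empty colors.

- For $X\subseteq V$, the arena $\mathcal A/X$ merges $X$ into $\top$.
- For $Z\subseteq V$, the *attractor* $Y=\mathrm{Attr}(Z)$ is built from $Z$ by repeatedly adding an environment or random vertex with an edge into the set, or a system vertex whose free edges all lead into the set. The *rank* of a vertex is the stage at which it is added. The arena $\mathcal A\setminus Y$ deletes $Y$ and all edges into it. Only system vertices lose edges, and each keeps a free one.

An arena is *sealed* if no free edge and no edge of a random vertex leads to $\top$, and every environment vertex has an edge into $V$.

**Plans.** A *choice* at a system vertex is a pair $(e,e')$ of its edges, where $e$ is free and $e'$ is rare or equal to $e$. A *plan* selects choices using a finite memory, updated deterministically from the current vertex. Run with a ration $p$, it takes $e$ with probability $1-p_t$ and $e'$ with probability $p_t$ at time $t$. This is a $p$-strategy. **For Rabin conditions we require all plans to be memoryless**, and every construction below respects this.

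**Guarantees for the two players.** For the rest of this section, fix integers $0\le D\le n$, and consider arenas in which at most $n$ vertices have a rare edge. Call a ration

- *$D$-slow* if $\sum_tp_t^D=\infty$;
- *$D$-fast* if $\sum_tp_t^{D+1}<\infty$ or $D=n$.

A set $X\subseteq V$ is a *dominion* if it has a plan with the following property. For every $D$-slow ration there are $c>0$ and $t_0$ such that, with probability at least $c$, the run stays in $X\cup\{\top\}$ and is winning. This must hold from every vertex of $X$, every memory state and every time $t\ge t_0$, against every environment strategy.

The environment *secures* an event from $Z\subseteq V$ if the following holds for every $D$-fast ration $p$ and every $\eta>0$. From every vertex of $Z$ and every sufficiently late time, it has a strategy under which the event has probability at least $1-\eta$ against every $p$-strategy. We call $\eta$ the *error*. An arena is *lost* if the environment secures a losing run from $V$.

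**Reaching the target.** We first locate the source of the integer exponent. For $x\in(0,1/2]$, let $\mathcal A_x$ be the finite stochastic game in which the system selects a choice $(e,e')$, and chance then takes $e$ with probability $1-x$ and $e'$ with probability $x$. Let $\theta$ be the number of steps until $\top$ is reached, and put $\lambda=x^D/2$. Let $u(v,x)$ be the value of $\mathcal A_x$ for the payoff $(1-\lambda)^\theta$. This is a discounted game, with $u(\top,x)=1$ and
$$u(v,x)=(1-\lambda)\,\big(B_x\,u(\cdot,x)\big)(v)\qquad(v\in V).\tag{1}$$
Here $B_xy$ is the minimum of $y$ over successors at an environment vertex, and its expectation at a random vertex. At a system vertex it is $(1-x)\max_{\rm free}y+x\max_{\rm all}y$. The last expression bounds the expectation of $y$ under any distribution that gives rare edges probability at most $x$.

For fixed deterministic memoryless strategies, the payoff is a rational function of $x$. There are finitely many such functions, and their order is constant near 0. As in [3], one pair of strategies is therefore optimal on a whole interval $(0,x_0]$. On that interval each $u(v,\cdot)$ is a bounded rational function, so it extends to an $L$-Lipschitz function on $[0,x_0]$ for some $L$. By continuity, (1) also holds at $x=0$, with the same choices attaining the maxima. Define
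$$\mathrm{Reach}(\mathcal A)=\{v\in V: u(v,0)>0\}.$$

**Lemma 2.** *Let $X=\mathrm{Reach}(\mathcal A)$.*
1. *$X$ is a dominion, with a memoryless plan.*
2. *From $V\setminus X$, the environment secures that $X\cup\{\top\}$ is never visited.*
3. *If $X=\emptyset$, then $\mathcal A$ is sealed.*

*Proof.* Let $m>0$ be the minimum of $u(\cdot,0)$ on $X\cup\{\top\}$. Start at a time $t$ with $p_t\le x_0$ and $Lp_t\le m/4$. Put $U_j=u(v_j,p_j)$, where $v_j$ is the vertex at time $j\ge t$. Then $U_j\ge m/2$ if $v_j\in X\cup\{\top\}$, and $U_j\le Lp_j$ otherwise. Replacing $p_j$ by $p_{j+1}$ changes $u$ by at most $L(p_j-p_{j+1})$, and these changes sum to at most $Lp_t$.

(1) Use the system strategy that is optimal on $(0,x_0]$ as the plan. Start in $X$, and let $\rho$ be the first time outside $X$. For $j<\rho$, equation (1) gives
$$\mathbb E[U_{j+1}-U_j\mid\text{history}]\ \ge\ \tfrac m4\,p_j^D-L(p_j-p_{j+1}).$$
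Hence, for every $J\ge t$,
$$1\ \ge\ \mathbb E\,U_{J\wedge\rho}\ \ge\ m-2Lp_t+\tfrac m4\sum_{j=t}^{J-1}p_j^D\Pr(\rho>j).$$
For a $D$-slow ration this forces $\rho<\infty$ almost surely. Letting $J\to\infty$ gives $\mathbb E\,U_\rho\ge m-2Lp_t$. Since $U_\rho\le Lp_t$ unless $v_\rho=\top$, we get $\Pr(v_\rho=\top)\ge m-3Lp_t\ge m/4$.

(2) Start in $V\setminus X$, and now let $\rho$ be the first time in $X\cup\{\top\}$. At time $j$, let the environment minimize $u(\cdot,p_j)$. Since $1/(1-\lambda)\le1+2\lambda$, for $j<\rho$ and any $p$-strategy we have
$$\mathbb E[U_{j+1}-U_j\mid\text{history}]\ \le\ Lp_j^{D+1}+L(p_j-p_{j+1}).$$
Consequently
$$\tfrac m2\Pr(\rho<\infty)\ \le\ 2Lp_t+L\sum_{j\ge t}p_j^{D+1}.\tag{2}$$
If $D<n$, this tends to 0 for every $D$-fast ration.

If $D=n$, we must handle all rations. Let $w(v,x)$ be the value of $\mathcal A_x$ for the probability of reaching $\top$. It too is a bounded rational function near 0, and it satisfies (1) without the factor $1-\lambda$. We claim that $w(\cdot,0)$ and $u(\cdot,0)$ are positive at the same vertices. Given the claim, the argument above applies to $w$ and yields (2), with new constants and without the sum.

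Clearly $w\ge u$. Conversely, play deterministic memoryless strategies, the system's optimal for $w$ and the environment's optimal for $u$. From any vertex of the resulting Markov chain that can reach $\top$, a simple path to $\top$ has probability at least $\mu^Nx^n$. Thus
$$\Pr(iN<\theta<\infty)\le(1-\mu^Nx^n)^i,\qquad \mathbb E[\theta;\,\theta<\infty]\le N\mu^{-N}x^{-n}.$$
Suppose $w(v,x)>0$, and put $q=\Pr(\theta<\infty)\ge w(v,x)$. Jensen's inequality and the bound $1-\lambda\ge e^{-x^n}$ give
$$u(v,x)\ \ge\ \mathbb E(1-\lambda)^\theta\ \ge\ q\exp(-N\mu^{-N}/q).$$
The right side increases with $q$, which proves the claim.

(3) Read (1) at $x=0$. ∎

**Combining guarantees.** The next lemma combines guarantees of the system. Its second part is a standard argument for tail objectives; compare [11].

**Lemma 3.**
1. *A dominion of $\mathcal A\setminus\mathrm{Attr}(Z)$ is a dominion of $\mathcal A$. If $X$ is a dominion of $\mathcal A$ and $Y$ is a dominion of $\mathcal A/X$, then $X\cup Y$ is a dominion of $\mathcal A$.*
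2. *If $V$ is a dominion, then for every $D$-slow ration its plan wins almost surely from every vertex, memory state and time.*

*Proof.* (1) The first claim holds because only the system loses edges. For the second, use each plan on its own set, and update its memory only there. Let $c_X,c_Y\le1$ be the two constants. From $X$, the guarantee $c_X$ is unaffected by the behavior outside $X$. From $Y$, with probability at least $c_Y$, the run either stays in $Y$ and wins, or first leaves $Y$ into $X\cup\{\top\}$. So the constant $c_Xc_Y$ works.

(2) After every sufficiently long history, the conditional probability of winning is at least $c>0$. By Lévy's zero–one law, it converges almost surely to the indicator of winning. That indicator is therefore 1 almost surely. ∎

The corresponding lemma for the environment lets it pursue a set at vanishing risk.

**Lemma 4.** *If $\mathcal A$ is sealed and $\mathcal A\setminus\mathrm{Attr}(Z)$ is lost, then from $V$ the environment secures that the run visits $Z$ or is losing.*

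*Proof.* Put $Y=\mathrm{Attr}(Z)$ and fix $\eta>0$. Start at a late time $t$ with $p_t\le1/2$. Until $Z$ is visited, the environment plays in phases of two kinds.

An *inner phase* starts in $Y\setminus Z$. The environment takes edges that lower the rank, and the phase ends at $Z$ or at the first step that fails to lower the rank. It lasts at most $N$ steps and reaches $Z$ with probability at least $\mu^N$. It enters $\top$ with probability at most $Np_t$, since only a rare edge can take it there.

An *outer phase* starts in $V\setminus Y$ and ends when $Y$ is entered. The environment plays its strategy for $\mathcal A\setminus Y$ with error $\eta$. The probability that the phase never ends and the run is winning is at most $\eta$. To see this, move all probability that the system gives to deleted edges onto a remaining free edge. The result is a $p$-strategy of $\mathcal A\setminus Y$, and no history avoiding $Y$ has become less likely.

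The expected number of inner phases is at most $\mu^{-N}$, and the number of outer phases exceeds the number of inner phases by at most one. So almost surely there are finitely many phases, and the total error is at most $\mu^{-N}Np_t+(1+\mu^{-N})\eta$. This can be made arbitrarily small. ∎

**Solving an arena.** Algorithm 1 assembles these pieces. The parameter $D$ enters only through $\mathrm{Reach}$.

**Algorithm 1.** Almost-sure winning region for the exponent $D$.

```
Find(A):
 1  if V is empty, return ∅
 2  if Reach(A) ≠ ∅, return Reach(A)
 3  if V is a losing set:
 4      for each color C:
 5          X ← Find(A \ Attr(C));  if X ≠ ∅, return X
 6      return ∅
 7  else:
 8      for each color C:
 9          Z ← V \ (C ∪ Grow(A/C))
10          if Z ≠ ∅, return Find(A \ Attr(Z))
11      return V

Grow(A):
    P ← ∅
    while X ← Find(A/P) is nonempty:  P ← P ∪ X
    return P

Solve(A):
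    P ← Grow(A)
    if P = V, return V;  else return Solve(A \ Attr(V \ P))
```

**Proposition 1.** *$\mathrm{Find}(\mathcal A)$ is a dominion, and if it is empty then $\mathcal A$ is sealed and lost. The set $P=\mathrm{Grow}(\mathcal A)$ is a dominion, and $\mathcal A/P$ is sealed and lost.*

*Proof.* By Lemma 3(1), the statement on Find for arenas up to a given size implies the statement on Grow up to that size. We prove the former by induction on $N$. All calls made by Find are on smaller arenas.

Line 1 is trivial, and line 2 is Lemma 2(1). Past line 2 the arena is sealed. Moreover, by Lemma 2(2), the environment secures from $V$ that $\top$ is never visited. We call this *waiting*. The sets returned in lines 5 and 10 are dominions by Lemma 3(1). Three cases remain.

*Line 6.* By Lemma 4, for every color $C$ the environment secures that the run visits $C$ or is losing. We call this *pursuing* $C$. Fix a $D$-fast ration and $\eta>0$. Choose times $t_0<t_1<\cdots$ such that waiting and all pursuits have error at most $\eta2^{-j}$ when started at time $t_j$ or later.

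Starting at time $t_0$ or later, the environment plays rounds $j=1,2,\dots$, taking the colors in cyclic order. In round $j$ it waits for at least one step and until the time is at least $t_j$. It then pursues the current color until that color is visited. The errors sum to at most $3\eta$. If no error occurs, then either some pursuit never ends and the run is losing, or every color is visited infinitely often. In the latter case the run is losing because $V$ is. So $\mathcal A$ is lost.

*Line 10 returns $\emptyset$.* By induction, the environment secures from $Z$ a losing run that stays in $Z$. This guarantee remains valid in $\mathcal A$. By Lemma 4, it secures from $V$ that the run visits $Z$ or is losing. Playing one strategy after the other shows that $\mathcal A$ is lost.

*Line 11.* For each color $C$, the whole vertex set of $\mathcal A/C$ is a dominion. By Lemma 3(2), whenever its plan is started outside $C$ with a $D$-slow ration, almost surely the run visits $C$ or is winning. Extend that plan to $C$ by arbitrary free edges.

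For a Rabin condition, $V$ avoids $E_i$ and meets $F_i$ for some $i$. Use the memoryless plan for the color $F_i\cap V$ at all times. Almost surely the run is winning or visits $F_i$ infinitely often, in which case it is also winning.

For a Muller condition, use the plans in cyclic order, moving on when the current color is visited. Almost surely the run is winning or visits every color infinitely often, in which case it is winning because $V$ is. In both cases $V$ is a dominion. ∎

Write $\mathrm{Win}_D$ for the output of $\mathrm{Solve}(\mathcal A)$.

**Proposition 2.** *There is a plan that, for every $D$-slow ration, wins almost surely from every vertex of $\mathrm{Win}_D$ and every starting time. For a $D$-fast ration $p$, no $p$-strategy wins almost surely from any vertex of $V\setminus\mathrm{Win}_D$, whatever the starting time.*

*Proof.* We use induction on $N$. If $P=V$, apply Lemma 3(2). Otherwise put $Z=V\setminus P$ and $Y=\mathrm{Attr}(Z)$. The plan for $\mathcal A\setminus Y$ works in $\mathcal A$, which gives the first claim.

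Let $p$ be $D$-fast. Since every $p_t<1$, the environment reaches $Z$ from $Y$ with positive probability. Since $\mathcal A/P$ is sealed, it can then stay in $Z$ until any prescribed time with positive probability. Since $\mathcal A/P$ is lost, from a late enough time it can make the run losing with probability at least $1/2$.

Thus no $p$-strategy wins almost surely from $Y$, at any time. An almost-sure winning $p$-strategy from $V\setminus Y$ therefore never enters $Y$, and so wins almost surely in $\mathcal A\setminus Y$. The induction hypothesis applies. ∎

The ration $p^{\circ}_t=(t+2)^{-1/(D+1/2)}$ is both $D$-slow and $D$-fast. Hence $\mathrm{Win}_D$ is exactly the set of vertices from which some $p^\circ$-strategy wins almost surely. In particular, $\mathrm{Win}_0\subseteq\dots\subseteq\mathrm{Win}_n$.

## 5 Almost-Sure Winning Strategies with a Vanishing Tolerance

**Connecting the two objectives.** The *arena of $G$* has a vertex for each state and a random vertex for each state–action pair. An edge leads from $s$ to $(s,a)$. For $s\in S_s$, this edge is free exactly when $a$ is optimal. The edges of $(s,a)$ are given by $T(s,a)$, and $\top$ is unreachable. Define the *depth* of $G$ by
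$$d=\min\{D\in\{0,\dots,n\}: I\subseteq\mathrm{Win}_D\},$$
with $d=\infty$ if there is no such $D$. The following theorem solves Problem 1.

**Theorem 1.** *Let $G$ be a finite turn-based stochastic Rabin game with discounted reward and depth $d\in\{0,\dots,n\}\cup\{\infty\}$. There are deterministic memoryless system strategies $f$ and $g$, with $f$ using only optimal actions, such that the following are equivalent for every schedule with $\varepsilon_0<\Delta$.*

1. *The schedule is feasible.*
2. *$d<\infty$ and $\sum_t\varepsilon_t^{\,d}=\infty$.*
3. *The strategy that at time $t$ plays $g$ with probability $\min\{1/2,\ (1-\gamma)^2\varepsilon_t/R_{\max}\}$, and plays $f$ otherwise, is almost-sure winning and follows the schedule.*

*The same holds for Muller conditions, with $f$ and $g$ also depending on a finite memory.*

*Proof.* One step of $G$ is two steps of its arena. So $p$-strategies of $G$ correspond to strategies of the arena for the ration $(p_{\lfloor t/2\rfloor})_t$, and this repetition does not affect the convergence of any of our series. We claim that, for every ration $p$,
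$$G\text{ has an almost-sure winning }p\text{-strategy}\iff d<\infty\ \text{ and }\ \sum_tp_t^d=\infty.\tag{3}$$
If the right side holds, the plan of Proposition 2 for $D=d$ wins. If $d<\infty$ and the series converges, then $d\ge1$, the ration is $(d-1)$-fast, and $I\not\subseteq\mathrm{Win}_{d-1}$. If $d=\infty$, the ration is $n$-fast and $I\not\subseteq\mathrm{Win}_n$. In both cases Proposition 2 excludes a winning strategy. This proves (3).

Let $f$ and $g$ be the two components of the plan for $D=d$. If $d=\infty$, take $f=g$ to be any deterministic memoryless optimal strategy. Statement 1 implies statement 2 by Lemma 1(1) and (3). Statement 2 implies statement 3 by Proposition 2 and Lemma 1(2). Statement 3 implies statement 1 by definition. ∎

For example, if $1\le d<\infty$, $0<c<\Delta$ and $\alpha>0$, then the schedule $c(t+1)^{-\alpha}$ is feasible exactly when $\alpha\le1/d$.

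**Constant and vanishing tolerances.** Taking $p=0$ in (3) shows that $d=0$ exactly when the system can win almost surely with optimal actions alone. We now compare finite depth with the condition that characterizes memoryless solutions for all constant tolerances in [16, Theorem 3]:

**(C)** Some memoryless almost-sure winning strategy gives positive probability to an optimal action at every system state.

**Proposition 3.** *In Rabin games, $d<\infty$ implies (C). The converse holds for Büchi conditions and for games in which the environment has no choices, but fails in general. For every $h\ge1$, the ladder has $d=n=h$.*

*Proof.* Let $d<\infty$, and take a winning mixture of $f$ and $g$ with probabilities $p_t\le1/2$. In the finite Rabin game $\mathcal A_{1/2}$, the system imitates it by selecting $(f,g)$ with probability $2p_t$ and $(f,f)$ otherwise. Seeing the selection does not help the environment, which could sample it itself given the action taken. Deterministic memoryless strategies suffice for almost-sure winning in finite turn-based Rabin games [4]. Such a strategy in $\mathcal A_{1/2}$ witnesses (C).

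Conversely, let $\sigma$ witness (C). At time $t$, play $\sigma$ with probability $p_t=(t+2)^{-1/|S|}$, and otherwise an optimal action in the support of $\sigma$. The possible histories are those of $\sigma$. Every path of $|S|$ steps from time $t$ has at least $1/(t+|S|+2)$ times its probability under $\sigma$.

For a Büchi condition, $\sigma$ visits $F$ within $|S|$ steps with probability bounded below, from every reachable state and against every environment. Otherwise the environment could avoid $F$ forever. By the conditional Borel–Cantelli lemma, the new strategy visits $F$ infinitely often almost surely. If the environment has no choices, the same argument shows that the run enters a bottom component of the Markov chain of $\sigma$ and visits each of its states infinitely often. In both cases (3) gives $d<\infty$.

The waiting game satisfies (C) but has no almost-sure winning $p$-strategy for any ration, so its depth is infinite.

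The ladder satisfies (C), so $d\le n=h$. Under a $p$-strategy, state $h$ is occupied at time $t+h$ with probability at most $p_t^h$. The system therefore loses whenever $\sum_tp_t^h<\infty$, and (3) gives $d\ge h$. ∎

*Remark 1.* The pair in Theorem 1 cannot be an arbitrary solution for constant tolerances. Add to the ladder a costly action from $0$ directly to $h$. The depth becomes 1. Climbing the ladder still wins for every constant tolerance, but needs $\sum_t\varepsilon_t^h=\infty$.

*Remark 2.* Neither $\varepsilon_0<\Delta$ nor monotonicity can be dropped. Suppose the initial state offers a costly move to a winning sink and an optimal move into the waiting game. Then $d=\infty$, yet the schedule $(1,0,0,\dots)$ is feasible. On a ladder with $h\ge2$, no sequence that vanishes at all odd times can be followed by a winning strategy.

**Computing the depth.** Assume that all data are rational and given in binary. We use two known results.

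- *Forest formula* [10, Chapter 6, Lemma 3.3]. Consider a finite Markov chain that is absorbed almost surely. A *forest* picks one outgoing transition at each nonabsorbing state without creating a cycle, and its weight is the product of their probabilities. The probability of absorption at $z$ from $v$ is the total weight of the forests leading $v$ to $z$, divided by the total weight of all forests.
- *Reachability values* [1, Theorem 1.1]. The values of a finite stochastic reachability game can be approximated within $2^{-a}$ in time polynomial in $a$ and the size of the game. This recent preprint treats concurrent games and credits the turn-based case to a preprint of OpenAI.

**Theorem 2.** *For finite turn-based stochastic Rabin games with discounted reward:*
1. *The depth depends on $T$, $\mathcal R$ and $\gamma$ only through the supports of the transitions and the sets of optimal actions.*
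2. *Deciding whether $d\le D$ is NP-complete.*
3. *For a fixed number of Rabin pairs, $d$ and a pair $f,g$ as in Theorem 1 are computable in polynomial time, using [1].*

*Proof.* (1) Fix deterministic memoryless strategies in $\mathcal A_x$, and view discounting as killing the run with probability $\lambda$ per step. Each transition of this chain has probability in $[\mu x^j/2,\ x^j]$ for some $j\in\{0,1,D\}$ determined by the graph and the strategies. If the arena has $M$ edges, there are at most $(M+1)^N$ forests.

Put $K=(2(M+1)/\mu)^N$. By the forest formula, the payoff from $v$ is zero or lies in $[x^i/K,\ Kx^i]$ for an integer $i\ge0$. Which case occurs, and the value of $i$, depend only on $v$, $D$, the graph and the strategies. If some system strategy has $i=0$ against all environment strategies, then $u(v,x)\ge1/K$. Otherwise $u(v,x)\le Kx$. So $\mathrm{Reach}$ does not depend on the numerical probabilities, and neither does the rest of Algorithm 1.

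(3) By this dichotomy, $\mathrm{Reach}$ is found by approximating the values of one reachability game, with $x=1/(4K^2)$. All numbers involved have polynomial length. The values $V^*$ are rationals of polynomial length and, after scaling, are also reachability values. So the optimal actions can be computed in polynomial time too.

With $r$ colors, Find passes through line 10 at most $N$ times in succession. Each pass, and the final call, makes at most $r(N+1)$ calls of Find with fewer colors. Solve therefore computes $\mathrm{Reach}$ at most $(rN)^{O(r)}$ times, where $r\le2k+1$. Trying each $D$ gives $d$.

To find the plan when $d<\infty$, delete system edges of the arena one at a time, keeping a free edge at each vertex, as long as $I\subseteq\mathrm{Win}_d$ remains true. In the final arena, the memoryless plan of Proposition 2 uses every system edge. Indeed, by the characterization through $p^\circ$, an unused edge could still be deleted. The plan can therefore be read off.

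(2) With all rewards zero, $d=0$ if the system wins almost surely, and $d=\infty$ otherwise. NP-hardness follows from that of deterministic Rabin games [7].

For membership, we may assume $D\le n$, and we must certify that $I\subseteq\mathrm{Win}_D$. Record the attractors deleted by Solve and the successful calls of Find in its last call of Grow. Each successful call is a chain of at most $N$ attractor deletions ending in line 2 or line 11. In the second case, record recursively only the call $\mathrm{Grow}(\mathcal A/(F_i\cap V))$ used in Proposition 1.

Charge each chain to a vertex of its final set $\mathrm{Reach}(\mathcal A)$ or $F_i\cap V$. These sets are disjoint, so there are at most $N$ chains. The verifier obtains the optimal actions and each set $\mathrm{Reach}$ by guessing optimal strategies of the discounted games and checking their optimality equations. By Lemmas 2(1) and 3 and the argument for line 11, a correct record yields an almost-sure winning $p^\circ$-strategy from $I$. ∎

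The depth is not merely a count of suboptimal moves along a path. Even for Büchi conditions, it can encode a parity game.

**Proposition 4.** *Solving parity games reduces in polynomial time to computing the depth of Büchi games with deterministic transitions.*

*Proof.* Let the priorities lie in $\{1,\dots,D\}$, and let the system win the parity game when the largest recurring priority is odd. We build an arena in which only runs reaching $\top$ are winning. No original edge is rare, and each visit to an original vertex $v$ is preceded by a gadget of system vertices.

- If $v$ has even priority $a$, the gadget is a ladder of $a$ rare edges leading to $v$. Its free edges lead back to its foot.
- If $v$ has odd priority $b$, the gadget is a path of $D+1-b$ rare edges leading to $\top$. Its free edges lead to $v$.

Apply Section 4 with a bound $n\ge D$. Fix deterministic memoryless strategies in $\mathcal A_x$, and let $x\to0$. Suppose all rare edges of a gadget are selected. Climbing a ladder then takes order $x^{-a}$ steps, both in expectation and with probability bounded below. So it kills the run with probability $\Theta(x^{D-a})$ and is passed with probability $\Theta(1)$. A path reaches $\top$ with probability $\Theta(x^{D+1-b})=O(x)$. If some rare edge is not selected, the ladder is never passed or the path never reaches $\top$. Each step outside the ladders kills with probability $\Theta(x^D)$.

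The strategies determine a cycle of the parity game. Let $a$ and $b$ be its largest even and odd priorities, taken as 0 if absent. Compare the chance of reaching $\top$ in one lap with the chance of being killed. If $a>b$, the payoff tends to 0. If $b>a$ and all rare edges are selected, it stays bounded below.

By memoryless determinacy of parity games [17], original vertices won by the environment lie outside $\mathrm{Reach}$. By Lemma 2(2) and Proposition 2, they lie outside $\mathrm{Win}_D$. In the arena restricted to the system's winning region, $\mathrm{Reach}$ contains every vertex. By Lemmas 2(1) and 3(2), that region lies in $\mathrm{Win}_D$.

Finally, turn edges into actions, give reward 0 to rare edges and 1 to all others, and make $\top$ the only Büchi state. Applying (3) to $p^\circ$ shows that $d\le D$ exactly when the system wins the parity game from the initial vertex. ∎

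## 6 Conclusion

We determined how fast a system can approach optimal discounted play while still winning a finite turn-based Rabin game almost surely. For nonincreasing vanishing tolerances that start below $\Delta$, the answer depends on one combinatorial parameter, the depth. If the depth is finite, the divergence of $\sum_t\varepsilon_t^d$ is necessary and sufficient, and a clock and two deterministic memoryless strategies achieve every feasible rate. If it is infinite, no rate is feasible, and this can happen even when every constant positive tolerance is achievable. We have not treated concurrent games.

## References

1. A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
2. T. Banerjee, R. Majumdar, K. Mallik, A.-K. Schmuck, and S. Soudjani. Fast symbolic algorithms for omega-regular games under strong transition fairness. arXiv:2202.07480, 2022.
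3. D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics* 33, 1962.
4. K. Chatterjee, L. de Alfaro, and T. A. Henzinger. The complexity of stochastic Rabin and Streett games. In *ICALP*, 2005.
5. A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.
6. D. P. Connors and P. R. Kumar. Simulated annealing type Markov chains and their order balance equations. *SIAM Journal on Control and Optimization* 27, 1989.
7. E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM Journal on Computing* 29, 1999.
8. J. Filar and K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1996.
9. J. Flesch, P. J.-J. Herings, J. Maes, and A. Predtetchinski. Subgame maxmin strategies in zero-sum stochastic games with tolerance levels. *Dynamic Games and Applications* 11, 2021.
10. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
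11. H. Gimbert and F. Horn. Solving simple stochastic tail games. In *SODA*, 2010.
12. B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research* 13, 1988.
13. J.-F. Mertens and A. Neyman. Stochastic games. *International Journal of Game Theory* 10, 1981.
14. S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38, 2000.
15. J. N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research* 14, 1989.
16. M. Wen and U. Topcu. Strategy synthesis for stochastic Rabin games with discounted reward. arXiv:1511.00647, 2015.
17. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
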